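# Minimax Rates for Wasserstein Temporal Gradients without Parallel Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein temporal gradient of a time-varying distribution gives the velocity of mass as a function of location. Parallel transport compares estimated and true velocities at equal ranks. We determine how well they can agree at equal locations, at a fixed time, when $n$ random distributions on $[0,1]$ are fully observed at random times. The mean quantile trajectories have Hölder smoothness $\beta\ge2$ in time, with no modulus of continuity across ranks. If their Hölder constants are square integrable and the mean distributions have densities bounded by $M\in[4,\infty]$, the minimax $L^2$ rate is $\min\{M^{1/2-1/\beta}n^{-(\beta-1)/(2\beta+1)},\,n^{-\beta/(4\beta+2)}\}$. If the Hölder constants are bounded, the supremum norm rate is $n^{-\beta/(4\beta+2)}$ for every such $M$. This never reaches $n^{-1/4}$, whereas the rate after parallel transport approaches $n^{-1/2}$ as $\beta$ grows. Both results are cases of upper and lower bounds for $L^p$ loss, which match except for logarithmic factors at no more than two values of $p$.

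*Key words and phrases:* Fréchet regression, Glaeser inequality, Minimax lower bound, Velocity field, Wasserstein metric.

## 1. Introduction

The instantaneous change of a curve of probability measures is described by a velocity field (Ambrosio et al., 2008). Chen and Müller (2021) made this field, for a curve of conditional Fréchet means on the line, a target of estimation and called it the Wasserstein temporal gradient. They obtained the rate $n^{-1/5}$ under two time derivatives of the quantile function, a bounded density, and a bounded mixed derivative in time and rank. Their error is measured after parallel transport, so it concerns the velocity of a given percentile. In their applications, however, the gradient is displayed and interpreted as the velocity at a given income or age.

Minimax theory for velocity fields has since been developed in other sampling models. Yi et al. (2026) treat snapshots of a deterministic curve, with densities bounded above and below and fields that are at least Lipschitz in space. In one dimension their statistical error has the classical order for derivative estimation. Li et al. (2026) treat nearby snapshots under Sobolev conditions that also imply Lipschitz fields. The density and mixed derivative bounds of Chen and Müller together have the same effect. In all these settings, a small error in location causes a proportionally small error in velocity.

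We ask how far the theory extends when both parallel transport and the mixed derivative bound are removed. For temporal smoothness $\beta\ge2$, the rate after transport is the scalar rate $n^{-(\beta-1)/(2\beta+1)}$ of Stone (1980) in each of the following cases. Without transport, and with fully observed distributions, the minimax rates are as follows.

| Loss | Hölder constants across ranks | Density | Minimax rate |
|---|---|---|---|
| $L^2$ | square integrable | bounded | $n^{-(\beta-1)/(2\beta+1)}$ |
| $L^2$ | square integrable | unrestricted | $n^{-\beta/(4\beta+2)}$ |
| $L^\infty$ | bounded | either | $n^{-\beta/(4\beta+2)}$ |

All three equal $n^{-1/5}$ at $\beta=2$. The case studied by Chen and Müller is thus the last in which transport and the density bound can both be dropped at no cost. For $\beta=2$ and square integrable constants, we also show that $n^{-1/5}$ is attainable in $L^p$ for $p<10/3$ and unattainable for $p>10/3$.

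The upper bounds are possible because quantile trajectories cannot cross, which turns temporal smoothness into some spatial regularity. This idea is familiar from the Monge–Mather shortening principle (Villani, 2009, Chapter 8). We implement it through a localized form of the inequality of Glaeser (1963); see Ghisi and Gobbino (2013) for other higher order forms. Our estimator starts from a multiscale constrained fit in the tradition of Nemirovskii (1985) and Davies and Kovac (2001). The lower bounds apply Le Cam's method (Tsybakov, 2009) to trajectories that nearly touch.

Section 2 sets up the model, and Section 3 contains the estimator and the minimax results. Section 4 shows that the usual difference quotient is not uniformly consistent in this setting. The appendix contains all derivations.

## 2. Preliminaries

### 2.1 Gradients and Loss Functions

Let $(T,P)$ be a random pair, where $P$ is an atomless distribution on $[0,1]$. The time $T$ has a fixed density $f_T$ on $[-1,1]$, bounded away from zero and infinity. We observe $n\ge2$ independent copies $(T_i,P_i)$. The conditional Fréchet mean $\mu_\oplus(t)$ in the Wasserstein metric has quantile function
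$$Q(t,u)=\mathbb E[F_P^{-1}(u)\mid T=t],\qquad 0<u<1.$$
We work at time zero and write
$$\mu=\mu_\oplus(0),\qquad v(u)=\partial_tQ(0,u),\qquad V=v\circ F_\mu .$$
Then $V$ is the Wasserstein temporal gradient.

Let $\|\cdot\|_p$ be the norm of $L^p(0,1)$, for $1\le p\le\infty$. The loss of an estimate $\widehat V$ is
$$\|\widehat V-V\|_{L^p(\mu)}=\|\widehat V(Q(0,\cdot))-v\|_p. \tag{1}$$
If $\widehat V$ comes with an atomless estimate $\widehat\nu$ of $\mu$, its parallel transport is $\Gamma_{\widehat\nu,\mu}\widehat V=\widehat V\circ F_{\widehat\nu}^{-1}\circ F_\mu$. The transported loss is
$$\|\Gamma_{\widehat\nu,\mu}\widehat V-V\|_{L^p(\mu)}=\|\widehat V\circ F_{\widehat\nu}^{-1}-v\|_p. \tag{2}$$

*Example 1.* Let $Q(t,u)=\xi+\epsilon(2u-1)\{d+(\sqrt d+t)^2\}$, with $\epsilon,d$ small and $\xi$ near $1/2$. The trajectories are parabolas with bounded coefficients, and $V(x)=(x-\xi)/\sqrt d$ on the support. Increasing $\xi$ by $\epsilon d$ leaves $v$ unchanged. Yet it changes $V$ by $\epsilon\sqrt d$ on three quarters of the mass.

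### 2.2 Temporal Smoothness

Fix $\beta\ge2$, let $r=\lceil\beta\rceil-1$, and for $g\in C^r[-1,1]$ put
$$[g]_\beta=\sup_{t\ne t'}\frac{|g^{(r)}(t)-g^{(r)}(t')|}{|t-t'|^{\beta-r}}.$$
Given $q\in[1,\infty]$, $L>0$ and $M\in[4,\infty]$, let $\mathcal Q$ consist of the functions $Q:[-1,1]\times(0,1)\to[0,1]$ satisfying the following conditions.

**(A1)** Each $Q(t,\cdot)$ is continuous and strictly increasing, and $Q(t,u')-Q(t,u)\ge(u'-u)/M$ for $u<u'$.

**(A2)** Each $Q(\cdot,u)$ lies in $C^r[-1,1]$, and $A(u)=[Q(\cdot,u)]_\beta$ satisfies $\|A\|_q\le L$.

The inequality in (A1) bounds the densities by $M$ and is void for $M=\infty$. For $\beta=q=2$, (A2) corresponds to the bound on $\int\sup_t|\partial_t^2Q|^2\,du$ in Chen and Müller (2021).

Let $\mathcal F$ be the class of laws of $(T,P)$ with $Q\in\mathcal Q$. Positive constants $c,C$ may depend on $\beta,p,q,L$ and $f_T$, but never on $n$ or $M$.

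The gap between two quantile trajectories is nonnegative, so the following inequality applies to it.

**Lemma 1.** *If $g\ge0$ and $[g]_\beta<\infty$, then for all $0<\tau\le1$,*
$$g'(0)^2\le C\,\frac{g(0)}{\tau^2}\left\{\frac1{2\tau}\int_{-\tau}^{\tau}g(t)\,dt+\tau^\beta[g]_\beta\right\}.$$

To see its effect, suppose that $A\le L$ everywhere. Taking $\tau=1$ gives $|V(x+\eta)-V(x)|\le C\eta^{1/2}$ inside the support, and Example 1 attains this order. However, the gaps between neighboring trajectories add up to at most one at every time. Integrating over $x$ inside the support and taking $\tau=\eta^{1/\beta}$ therefore gives the stronger bound
$$\int|V(x+\eta)-V(x)|^2\,dx\le C\eta^{2-2/\beta}.$$
With $\eta=n^{-\beta/(2\beta+1)}$, these two moduli suggest the rates in the table.

## 3. Estimation and Theory

### 3.1 The Rate

Put
$$\delta=n^{-\beta/(2\beta+1)},\qquad \rho=\min(1,M\delta),\qquad \gamma=\frac12-\frac1\beta,\qquad \kappa=\frac1{q(2\beta+1)},$$
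and
$$\alpha_1=\gamma+3\kappa,\qquad \alpha_2=\frac1{q\beta}+\frac\kappa2,\qquad \alpha_3=\frac1{q\beta}.$$
Since $\alpha_1-\alpha_2=\gamma(1+\kappa)$, we have $\alpha_1\ge\alpha_2\ge\alpha_3$. Call $p$ *admissible* if $1\le p<q\beta$ or $p=q=\infty$. For admissible $p$, define
$$\psi_n=\begin{cases}
\delta^{1/2}\rho^{\gamma}, & 1/p\ge\alpha_1,\\
\delta^{1/2}\rho^{(1/p-\alpha_2)/(1+\kappa)}, & \alpha_2\le 1/p<\alpha_1,\\
n^{1-q\beta/p}, & \alpha_3<1/p<\alpha_2.
\end{cases} \tag{3}$$
Let $s_1=\rho^{1/(1+\kappa)}$ and $s_2=n^{-q\beta}$, with $s_2=0$ if $q=\infty$. Set $s_*=1$, $s_1$ or $s_2$ in the three respective cases. This will be the order of the moving mass in the least favorable laws.

### 3.2 Estimation of the Gradient

Ranks with large $A(u)$ require small bandwidths, so we use all dyadic bandwidths at once. For $k\ge0$, set
$$h_k=2^{-k}n^{-1/(2\beta+1)},\qquad \sigma_k=(nh_k)^{-1/2}=2^{k/2}\delta,\qquad d_k=\min(1,\sigma_k),\qquad a_k=d_kh_k^{-\beta}.$$
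These satisfy
$$a_0=1,\qquad 2^\beta\le a_{k+1}/a_k\le2^{\beta+1/2},\qquad d_k=\min\{1,\delta a_k^{1/(2\beta+1)}\}. \tag{4}$$
Hence the weights $\lambda_k=1+|\log(a_ks_*^{1/q})|$ obey $\sum_k\lambda_k^{-2}\le C$.

For $j=0,\dots,r$, let
$$I_{kj}=\left[\frac{2jh_k}{2r+1},\frac{(2j+1)h_k}{2r+1}\right],$$
and let $N_{kj}$ be the number of $T_i$ in $I_{kj}$. The fit of $G\in\mathcal Q$ is measured by
$$S(G)=\sup_{k,j:\,N_{kj}>0}\ \frac{1}{\lambda_kN_{kj}^{1/2}}\sup_u\Big|\sum_{i:\,T_i\in I_{kj}}\{F_{P_i}^{-1}(u)-G(T_i,u)\}\Big|.$$
As a subset of $L^1([-1,1];C[0,1])$, the class $\mathcal Q$ has a countable dense subset $\mathcal Q_0$. Let $\widehat Q$ be its first element, in a fixed enumeration, with $S(\widehat Q)\le\inf_{\mathcal Q_0}S+1$. Define $\widehat v$ and $\widehat A$ from $\widehat Q$ in the same way as $v$ and $A$ from $Q$.

To evaluate the field at $x$, we look for a fitted trajectory that passes near $x$ and is also smooth. Let
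$$\widehat k(u)=\min\{k:\widehat A(u)\le La_k\},$$
with $\sigma_{\widehat k(u)}=\infty$ if $\widehat A(u)=\infty$. Choose $u_x$ to minimize, to within $\delta$,
$$u\mapsto|x-\widehat Q(0,u)|+\sigma_{\widehat k(u)}, \tag{5}$$
and set
$$\widehat V(x)=\widehat v(u_x). \tag{6}$$
Since (5) is 1-Lipschitz in $x$, we may take $u_x$ constant on the cells of a grid of mesh $\delta/3$. Thus $\widehat V$ is a measurable choice among countably many step functions.

### 3.3 Minimax Theory

**Theorem 1.** *For every admissible $p$,*
$$\inf_{\widetilde V}\sup_{\mathcal F}\ \mathbb P\big(\|\widetilde V-V\|_{L^p(\mu)}\ge c\psi_n\big)\ge\frac14,$$
*where the infimum is over all estimators. If $q<\infty$ and $p\ge q\beta$, the same holds with $\psi_n$ replaced by $1$. These bounds remain valid if only samples from the $P_i$ are observed.*

**Theorem 2.** *Let $p$ be admissible and let the $P_i$ be fully observed. If $1/p\notin\{\alpha_1,\alpha_2\}$, or if $p=q=\infty$, the estimator (6) satisfies*
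$$\sup_{\mathcal F}\ \mathbb E\|\widehat V-V\|_{L^p(\mu)}\le C\psi_n.$$
*For the remaining admissible $p$, the bound holds with an additional factor $(\log n)^C$.*

Write $R_{n,p}$ for the minimax expected loss (1) over $\mathcal F$ with fully observed $P_i$. Since $\alpha_1<1/2$ when $q\ge2$, substitution in (3) gives the following.

**Corollary 1.** *Uniformly in $M\in[4,\infty]$:*

*(a) If $q\ge2$, then, with $\infty^0=1$,*
$$R_{n,2}\asymp\min\{M^{1/2-1/\beta}n^{-(\beta-1)/(2\beta+1)},\ n^{-\beta/(4\beta+2)}\}.$$

*(b) If $q=\infty$, then $R_{n,\infty}\asymp n^{-\beta/(4\beta+2)}$.*

*(c) If $\beta=q=2$, then $R_{n,p}\asymp n^{-1/5}$ for $1\le p<10/3$, and $R_{n,p}\asymp n^{1-4/p}$ for $10/3<p<4$. For $p\ge4$, no estimator is uniformly consistent.*

The estimator uses $\beta,p,q,L$ and $M$. Its purpose is to show that Theorem 1 is sharp, and we make no claim about its computation. We also leave open the dependence on finite within-distribution sample sizes, which Bourarach et al. (2026) determined for a single barycenter.

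### 3.4 Comparison with Parallel Transport

On the same classes, the transported problem has the scalar rate.

**Theorem 3.** *If $1\le p\le q$ and the $P_i$ are fully observed, the minimax expected loss (2) over $\mathcal F$ is of order $n^{-(\beta-1)/(2\beta+1)}$, uniformly in $M\in[4,\infty]$.*

For $\beta>2$, the two losses therefore have polynomially different rates in Corollary 1(b), and in Corollary 1(a) when $M=\infty$.

## 4. Failure of Difference Quotients

Let $\widehat\nu(t)$ be the local Fréchet regression estimate (Petersen and Müller, 2019) with bandwidth $h$. It minimizes the sum of squared Wasserstein distances to the $P_i$, weighted by the local linear weights at $t$. The estimator of Chen and Müller (2021) is
$$\widehat V^{\rm dq}=h^{-1}\big(F^{-1}_{\widehat\nu(h)}\circ F_{\widehat\nu(0)}-\mathrm{id}\big).$$

**Proposition 1.** *Let $\beta=q=2$, let $T$ be uniform, and use the Epanechnikov kernel with $h=n^{-1/5}$. For every $M\in[4,\infty]$,*
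$$\liminf_{n\to\infty}\ \sup_{\mathcal F}\ \mathbb P\big(\|\widehat V^{\rm dq}-V\|_{L^2(\mu)}\ge c\big)>0.$$

The minimax rate on this class is $n^{-1/5}$. The difference quotient fails because a location error assigns the velocity of a tiny, rapidly accelerating group to a much larger stationary one. The penalty in (5) prevents this. There is no conflict with the theorem of Chen and Müller, which concerns loss (2) and assumes a bounded mixed derivative.

## Appendix: Derivations

### A.1 Lemma 1 and a Formula for the Rate

*Proof of Lemma 1.* By rescaling, take $\tau=1$, and let $B$ be the expression in braces. If $g(0)=0$, then $g'(0)=0$, so assume $g(0)>0$.

The Taylor polynomial $\pi$ of degree $r$ at zero satisfies $|g(t)-\pi(t)|\le[g]_\beta|t|^\beta$. Hence $\int_{-1}^1|\pi|\le2B$, and all coefficients of $\pi$ are bounded by $CB$. As $\beta\ge2$, there is a constant $C_1$ such that $g(0)\le C_1B$ and
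$$0\le g(t)\le g(0)+g'(0)t+C_1Bt^2,\qquad|t|\le1.$$
Taking $t=\pm\{g(0)/(C_1B)\}^{1/2}$ gives $g'(0)^2\le4C_1Bg(0)$. ∎

Both minimax bounds use the functions
$$d(s)=\min(1,\delta s^{-\kappa}),\qquad \Psi(s)=s^{-1/(q\beta)}\,d(s)^{1/2}\min\{1,Md(s)/s\}^\gamma,\qquad0<s\le1.$$
Resolving the two minima gives
$$\Psi(s)=\begin{cases}
s^{-\alpha_3},&s\le s_2,\\
\delta^{1/2}s^{-\alpha_2},&s_2\le s\le s_1,\\
\delta^{1/2}\rho^\gamma s^{-\alpha_1},&s_1\le s\le1.
\end{cases} \tag{A.1}$$
Consequently, for admissible $p$,
$$\psi_n=\max_{0<s\le1}s^{1/p}\Psi(s)=s_*^{1/p}\Psi(s_*). \tag{A.2}$$

### A.2 Derivation of Theorem 1

Fix $s\in(0,1]$ and a sufficiently small constant $\epsilon\le1/100$. Put
$$a=s^{-1/q},\qquad d=d(s),\qquad \ell=\min(1,Md/s),\qquad J=\lceil1/\ell\rceil,$$
$$\tau=(\ell/a)^{1/\beta},\qquad b=(d/a)^{1/\beta}.$$
Then $d\le\ell\le1$ and $\Psi(s)=\sqrt{d\ell}/\tau$. Define
$$\varsigma(t)=d+\{\sqrt d+\sqrt\ell\sin(t/\tau)\}^2,$$
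so that $d\le\varsigma\le5\ell$.

We place $J$ clusters like the one in Example 1 at the points $x_j=1/2+(j-1)/(4J)$, $j=1,\dots,J$. Let $u_i=1-\epsilon s+i\epsilon s/(2J)$ for $i=0,\dots,2J$. For $|z|\le1/8$, let $G_z(t,\cdot)$ interpolate linearly between the values
$$G_z(t,0)=0,\qquad G_z(t,u_0)=\tfrac14,$$
$$G_z(t,u_{2j-1})=x_j+z-\epsilon\varsigma(t),\qquad G_z(t,u_{2j})=x_j+z+\epsilon\varsigma(t).$$

Let $\phi$ be a smooth even function supported in $[-1,1]$, with $0\le\phi\le1$ and $\phi(0)=1$. For $\theta\in\{0,1\}$, set $\xi_\theta(t)=\theta\epsilon d\,\phi(t/b)$. Under the law $\mathbb P_\theta$, given $T=t$, draw $z=\pm1/8$ with probabilities $1/2\pm4\xi_\theta(t)$, and let $F_P^{-1}=G_z(t,\cdot)$. Since $G_z$ is affine in $z$, the mean quantile function is $Q_\theta(t,u)=G_{\xi_\theta(t)}(t,u)$.

Denote the corresponding mean and gradient at time zero by $\mu_\theta$ and $V_\theta$. We shall establish
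$$\mathbb P_0,\mathbb P_1\in\mathcal F, \tag{A.3}$$
$$\mathrm{TV}(\mathbb P_0^{\otimes n},\mathbb P_1^{\otimes n})\le1/2, \tag{A.4}$$
and, for every measurable $W$,
$$\|W-V_0\|_{L^p(\mu_0)}+\|W-V_1\|_{L^p(\mu_1)}\ge\epsilon\,(3\epsilon s/8)^{1/p}\Psi(s). \tag{A.5}$$

For any estimator and any data, one of the two losses is at least half the right side of (A.5). By (A.4), for some $\theta$ the loss under $\mathbb P_\theta$ is that large with probability at least $1/4$. Taking $s=s_*$ proves the first assertion. If $q<\infty$ and $p\ge q\beta$, take $s=s_2$, for which $s^{1/p}\Psi(s)\ge1$. Sampling from the $P_i$ cannot increase total variation, which gives the last assertion.

*Proof of (A.3).* All values of $G_z$ lie between $0$ and $3/4+1/8+1/20<1$. The slope on $[0,u_0]$ is at least $1/4\ge1/M$.

On every later piece, $G_z$ increases by at least $2\epsilon d$. Within a cluster this follows from $\varsigma\ge d$. On $[u_0,u_1]$ the increase is at least $1/8-1/20$. Between clusters it is at least $\ell/8-10\epsilon\ell\ge\ell/40$, because $J\le2/\ell$. The slopes on these pieces are therefore at least $4dJ/s\ge4d/(s\ell)$, which is positive and at least $4/M$. This proves (A1) and the atomlessness of $P$.

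Next, $[\varsigma]_\beta\le C\ell\tau^{-\beta}=Ca$ and $[\xi_\theta]_\beta\le C\epsilon db^{-\beta}=C\epsilon a$. Thus $A\le C\epsilon a\,\mathbf 1_{(u_0,1)}$, and $\|A\|_q\le C\epsilon\le L$ for small $\epsilon$. ∎

*Proof of (A.4).* Since $d\le\delta a^{1/(2\beta+1)}$,
$$nbd^2=nd^{(2\beta+1)/\beta}a^{-1/\beta}\le1.$$
Given $T=t$, the chi-squared divergence of the law of $z$ under $\mathbb P_1$ from the fair law is $64\xi_1(t)^2$. Hence
$$\mathrm{KL}(\mathbb P_1^{\otimes n}\,\|\,\mathbb P_0^{\otimes n})\le128\,(\sup f_T)\,\epsilon^2nbd^2\le\tfrac12$$
for small $\epsilon$. Pinsker's inequality gives (A.4). ∎

*Proof of (A.5).* At time zero, the $j$th cluster is uniform on an interval of length $4\epsilon d$ centered at $x_j+\theta\epsilon d$. Both $\mu_0$ and $\mu_1$ therefore have the same density on
$$U=\bigcup_{j=1}^J[x_j-\epsilon d,\ x_j+2\epsilon d],$$
and both give $U$ mass $3\epsilon s/8$. Since $\xi_\theta'(0)=0$, on the $j$th interval we have
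$$V_\theta(x)=(x-x_j-\theta\epsilon d)\,\varsigma'(0)/\varsigma(0).$$
Here $\varsigma(0)=2d$ and $\varsigma'(0)=2\Psi(s)$. So $|V_1-V_0|=\epsilon\Psi(s)$ on $U$, and the triangle inequality completes the proof. ∎

### A.3 Derivation of Theorem 2

Write $D(u)=|\widehat V(Q(0,u))-v(u)|$. Let $E_k$ be the set of $u$ for which $k$ is the smallest index with $\max\{A(u),\widehat A(u)\}\le La_k$. These sets partition $(0,1)$ up to a null set. Let $D_k^*$ be the decreasing rearrangement of $D\mathbf 1_{E_k}$.

We shall find a random variable $Z\ge1$, each of whose moments is bounded uniformly over $n$, $M$ and $\mathcal F$, with the following properties. Almost surely, for all $k$,
$$|\widehat Q(0,u)-Q(0,u)|+h_k|\widehat v(u)-v(u)|\le CZ\lambda_k^2d_k,\qquad u\in E_k, \tag{A.6}$$
and
$$D_k^*(s)\le C(Z\lambda_k^2)^{\beta+1}a_k^{1/\beta}d_k^{1/2}\min(1,Md_k/s)^\gamma,\qquad0<s\le1. \tag{A.7}$$

If $q=\infty$, then $E_0$ has full measure and $\lambda_0=1$. In that case (A.7) reads $D_0^*\le CZ^{\beta+1}\Psi$. Since $\Psi\le\delta^{1/2}$, this settles $p=q=\infty$. From now on let $p<\infty$.

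If $q<\infty$, Markov's inequality and (4) give $|E_k|\le Ca_k^{-q}$. Thus $D_k^*(s)=0$ unless $y_k=a_ks^{1/q}\le C$. For such $k$,
$$a_k^{1/\beta}=y_k^{1/\beta}s^{-1/(q\beta)},\qquad d_k\le Cd(s),\qquad \lambda_k\le(1+|\log y_k|)\{1+|\log(s/s_*)|\}.$$
Because $y_k$ grows geometrically,
$$\sum_{k:\,y_k\le C}y_k^{p/\beta}(1+|\log y_k|)^{2p(\beta+1)}\le C.$$
Now use $\|D\|_p^p=\sum_k\int_0^1D_k^*(s)^p\,ds$. For finite and infinite $q$ alike, we obtain
$$\|D\|_p^p\le CZ^{p(\beta+1)}\int_0^1\{s^{1/p}\Psi(s)\}^p\{1+|\log(s/s_*)|\}^{2p(\beta+1)}\,\frac{ds}{s}. \tag{A.8}$$

By (A.1), $\log\{s^{1/p}\Psi(s)\}$ is a concave, piecewise linear function of $\log s$, with slopes among the numbers $1/p-\alpha_i$. Admissibility gives $1/p>\alpha_3$. If $1/p\notin\{\alpha_1,\alpha_2\}$, no slope vanishes, so (A.2) yields
$$s^{1/p}\Psi(s)\le\psi_n\exp\{-c|\log(s/s_*)|\}.$$
The integral in (A.8) is then at most $C\psi_n^p$.

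In the remaining cases, let $s_0=s_2$ if $q<\infty$ and $s_0=\delta$ if $q=\infty$. Then $s_0\le s_*$, $\log(1/s_0)\le C\log n$, and
$$s^{1/p}\Psi(s)\le\psi_n\min\{1,(s/s_0)^{1/p-\alpha_3}\}.$$
The integral is then at most $C\psi_n^p(\log n)^C$. Taking $p$th roots and expectations proves the theorem. It remains to verify (A.6) and (A.7).

*Proof of (A.6).* We first bound the moments of $S(Q)$. Condition on the times and fix an integer $m\ge2$. By symmetrization, it suffices to bound $\sup_u|\sum_i\varepsilon_iF_{P_i}^{-1}(u)|$ for each bin, where the $\varepsilon_i$ are independent random signs. Observe that
$$F_{P_i}^{-1}(u)=\int_0^1\mathbf 1\{F_{P_i}(x)<u\}\,dx.$$
For fixed $x$ and fixed $P_i$, order the indices by $F_{P_i}(x)$. As $u$ varies, the sums $\sum_i\varepsilon_i\mathbf 1\{F_{P_i}(x)<u\}$ are then partial sums of independent signs. The inequalities of Minkowski, Doob and Khintchine bound the $L^m$ norm of the supremum by $C_mN_{kj}^{1/2}$. Therefore
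$$\mathbb E\,S(Q)^m\le C_m\sum_k\lambda_k^{-m}\le C_m.$$

A binomial variable $N$ with mean $\bar N$ satisfies $\mathbb E\prod_{l=1}^m(N+l)^{-1}\le\bar N^{-m}$. Since $\mathbb EN_{kj}\ge c\sigma_k^{-2}$, it follows that $\mathbb E(N_{kj}\vee1)^{-m}\le C_m\sigma_k^{2m}$. Summing over the bins shows that
$$Y=\sup_{k,j}\{\lambda_k\sigma_k(N_{kj}\vee1)^{1/2}\}^{-1}$$
has uniformly bounded moments. So does $Z=1+\{2S(Q)+1\}Y$.

Some sequence in $\mathcal Q_0$ converges to $Q$ uniformly in $u$ for almost every $t$. Hence $S(\widehat Q)\le S(Q)+1$ almost surely. Fix $u\in E_k$ and put $f=\widehat Q(\cdot,u)-Q(\cdot,u)$.

If $N_{kj}>0$, the average of $f(T_i)$ over the bin is at most $\{2S(Q)+1\}\lambda_kN_{kj}^{-1/2}$ in absolute value. By continuity, $f$ takes this average value somewhere in $I_{kj}$. If $N_{kj}=0$, then $|f|\le1\le Y\lambda_k\sigma_k$. In either case, using $|f|\le1$ once more, there is $t_j\in I_{kj}$ with
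$$|f(t_j)|\le Z\lambda_k^2d_k.$$

On $[0,h_k]$, the function $f$ differs from its Taylor polynomial of degree $r$ by at most $2La_kh_k^\beta=2Ld_k$. The nodes $t_0,\dots,t_r$ are separated by at least $h_k/(2r+1)$. Lagrange interpolation of the Taylor polynomial at these nodes gives $|f(0)|+h_k|f'(0)|\le CZ\lambda_k^2d_k$. ∎

*Proof of (A.7).* Let $\Lambda=C_0Z\lambda_k^2$, with $C_0\ge8$ so large that the right side of (A.6) is at most $\Lambda d_k/4$. Take $u\in E_k$, and put $x=Q(0,u)$ and $u'=u_x$. Comparing $u'$ with $u$ in (5) gives
$$|x-\widehat Q(0,u')|+\sigma_{\widehat k(u')}\le\Lambda d_k/4+\sigma_k+\delta\le\Lambda\sigma_k/2.$$
Thus $|\widehat Q(0,u')-\widehat Q(0,u)|\le\min(1,\Lambda\sigma_k)$ and $2^{(\widehat k(u')-k)/2}\le\Lambda$. By (A1) and (4),
$$|\widehat Q(0,u')-\widehat Q(0,u)|\le\Lambda d_k,\qquad|u'-u|\le M\Lambda d_k,\qquad\widehat A(u')\le L\Lambda^{2\beta+1}a_k. \tag{A.9}$$

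Fix $s$, and let $\ell=\min(1,Md_k/s)\in[d_k,1]$ and $\tau=(\ell/a_k)^{1/\beta}\le1$. The function
$$H(u)=\frac1{2\tau}\int_{-\tau}^\tau\widehat Q(t,u)\,dt$$
is nondecreasing with values in $[0,1]$. Extend it by $0$ to the left and by $1$ to the right. We claim that
$$|H(u')-H(u)|\le2\Lambda\ell \tag{A.10}$$
for all $u\in E_k$ outside a set of measure at most $s$. This is immediate if $\ell=1$. Otherwise put $\eta=M\Lambda d_k=\Lambda\ell s$. By (A.9), the left side of (A.10) is at most $H(u+\eta)-H(u-\eta)$. The integral of this function over $\mathbb R$ is $2\eta$, so Markov's inequality proves the claim.

Apply Lemma 1 to $g(t)=|\widehat Q(t,u')-\widehat Q(t,u)|$. The difference inside the absolute value has constant sign, so $[g]_\beta\le2L\Lambda^{2\beta+1}a_k$. Wherever (A.10) holds,
$$|\widehat v(u')-\widehat v(u)|\le C\Lambda^{\beta+1}\frac{\sqrt{d_k\ell}}{\tau}=C\Lambda^{\beta+1}a_k^{1/\beta}d_k^{1/2}\ell^\gamma.$$
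Moreover, by (A.6) and $d_k\le\ell$,
$$|\widehat v(u)-v(u)|\le\Lambda d_k/h_k=\Lambda a_k^{1/\beta}d_k^{1/2+\gamma}\le\Lambda a_k^{1/\beta}d_k^{1/2}\ell^\gamma.$$
Since $D(u)=|\widehat v(u')-v(u)|$, adding these bounds gives (A.7). ∎

### A.4 Derivation of Theorem 3

Construct $\widehat Q$ with $s_*=1$, so that $\lambda_k\le C(1+k)$. The proof of (A.6) is unaffected. Let $\widehat\nu$ have quantile function $\widehat Q(0,\cdot)$, and use the field $\widehat v\circ F_{\widehat\nu}$. Its transported loss is $\|\widehat v-v\|_p$.

On $E_k$ we have $a_k\le C(1+A+\widehat A)$, and (A.6) gives
$$|\widehat v-v|\le CZ\lambda_k^2a_kh_k^{\beta-1}\le CZh_0^{\beta-1}(1+A+\widehat A).$$
Hence $\mathbb E\|\widehat v-v\|_p\le Ch_0^{\beta-1}$ for $p\le q$, which is the upper bound.

For the lower bound, use the construction of Section A.2 with $s=1$. Replace $\phi$ by a smooth function supported in $[-1,1]$ with $|\phi|\le1$ and $\phi'(0)=1$. Statements (A.3) and (A.4) still hold. The two functions $v$ now differ by $\epsilon d/b=\epsilon h_0^{\beta-1}$ on $[u_1,1)$, a set of measure at least $\epsilon/2$. The same testing argument finishes the proof. ∎

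### A.5 Derivation of Proposition 1

For large $n$, put
$$w=h^4,\qquad\chi_1(u)=\min\{1,(u-1+2w)_+/w\},\qquad\chi_2(u)=(u-1+w)_+/w.$$
Let $z=\pm1/8$ with equal probabilities, independently of $T$. With $\phi$ as in Section A.2 and $\epsilon$ a small constant, set
$$F_P^{-1}(u)=\frac{1+u}{4}+z+\epsilon\,\phi(2T/h-3)\,\chi_1(u)+\frac18\chi_2(u).$$
All values lie in $[0,1]$, all slopes are at least $1/4$, and $\|A\|_2\le C\epsilon h^{-2}w^{1/2}\le L$. So this law belongs to $\mathcal F$. Its mean is constant in time outside $[h,2h]$, and hence $V=0$.

Let $K$ be the kernel. At $t\in\{0,h\}$, the local linear weights sum to one and equal
$$2(nh)^{-1}K\{(T_i-t)/h\}\{1+o_p(1)\},$$
uniformly in $i$. With probability tending to one they are nonnegative, and the fitted quantile functions are then weighted averages of the $F_{P_i}^{-1}$.

Write $\bar z_t$ for the weighted average of the $z_i$. Since $nh=h^{-4}$, the central limit theorem shows that $h^{-2}\bar z_t$ has a nondegenerate centered normal limit. The weighted average of $\phi(2T_i/h-3)$ vanishes at $t=0$. At $t=h$, its value $\bar\phi$ converges in probability to $\int K(y)\phi(2y-1)\,dy>0$.

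With probability bounded away from zero, therefore, the weights are nonnegative, $\bar z_0<-2h^2$, and $\bar z_h+\epsilon\bar\phi\ge c$. On this event, every $x\in[1/2-2h^2,\,1/2-h^2]$ has $F_{\widehat\nu(0)}(x)\in(1-w,1)$. It follows that
$$h\widehat V^{\rm dq}(x)\ge\frac12-\frac w4+\bar z_h+\epsilon\bar\phi-x\ge c.$$
This interval has $\mu$-mass $4h^2$, so $\|\widehat V^{\rm dq}-V\|_{L^2(\mu)}\ge2c$. ∎
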